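\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\by}{\bm y}
\newcommand{\bh}{\bm h}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

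\title{Recovery of Large, Nearly Orthogonal Tensors from a Random Start by Unregularized Stochastic Alternating Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic alternating least squares (SALS) fits a canonical decomposition to the mean of a stream of random tensors. We determine which decomposition it finds for $n\times\dots\times n$ tensors of order $p\ge3$ as $n\to\infty$. The mean has a fixed number of orthogonal or nearly orthogonal (for instance, random) components with fixed weights, and the noise is Gaussian with fixed variance. The method starts at random and uses one sample and step size $1/k$ in sweep $k$. With any fixed positive regularization, it converges to zero with probability tending to one. Without regularization, it recovers every component after order $n^{p-1}$ samples, and needs no extra terms, orthogonalization or restarts. We find the limiting joint law of the recovery times. Their order is optimal among methods that use a bounded number of tensor--vector contractions per sample. At the exact rank, the error attains the Cram\'er--Rao bound to leading order on an event of probability tending to one.
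\end{abstract}

\section{Introduction}

Many tensors in data analysis are averages, such as moment tensors and tables of co-occurrence frequencies. Their canonical polyadic (CP) decomposition is useful because its rank-one terms can be read as sources or topics \cite{KB}. This reading requires the terms of the true decomposition. An arbitrary stationary point of the fitting problem need not have any such meaning.

The stochastic alternating least squares (SALS) method of Maehara, Hayashi and Kawarabayashi \cite{MHK} works on a stream of samples and stores only the factors. Cao, Das, Oeding and van Wyk \cite{CDOW} analyzed it for bounded data and a positive regularization parameter. Their convergence theorem states that the gradient of the regularized objective tends to zero in mean square. It leaves open whether SALS finds the decomposition of the mean, and how many samples this takes.

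The corresponding question is difficult even for deterministic alternating least squares (ALS). Local convergence is well understood \cite{Usch}. The global guarantees known to us change the method or its starting point. They orthogonalize the factors \cite{SV}, use a spectral initialization \cite{TCKZ}, or fit order $R^2$ terms to a tensor of rank $R$ \cite{ASV}.

More is known for gradient methods. Ge et al.\ \cite{GHJY} decompose orthogonal tensors by applying noisy gradient descent to a specially designed objective. Deflation in overparametrized gradient flow is studied in \cite{GRWZ}. For the spiked Gaussian model of \cite{MR}, Ben Arous, Gheissari and Jagannath \cite{BGJ1,BGJ2} found the sample complexity and the diffusion limits of online gradient descent. The closest result to ours is that of Ben Arous, Gerbelot and Piccolo \cite{BGP}. They recover several orthogonal symmetric components, with a number of samples that is, up to logarithmic factors, of order $n^{p-1}$ in our normalization. Their iterates are constrained to be orthonormal, and their step size is chosen according to the dimension. We borrow from these papers the reduction to finitely many inner products, and from \cite{BGP} the description of recovery by a greedy matching.

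We study SALS with one sample per sweep and the step size $1/k$ used in the experiments of \cite{CDOW}. The initial guess is Gaussian. The mean is an $n\times\dots\times n$ tensor of order $p\ge3$ with $R$ components of coherence at most $n^{-1/2}\log n$, and the noise is Gaussian. The order, ranks, weights and noise level are fixed, and $n\to\infty$. Under these assumptions we prove the following.
\begin{enumerate}
\item Without regularization, SALS with any $r\ge R$ terms recovers all $R$ components after order $n^{p-1}$ samples. We identify the joint limit law of the recovery times and the limiting trajectory of every term (Theorem~\ref{thm:main}).
\item No method that makes a bounded number of tensor--vector contractions per sample can improve this order (Corollary~\ref{cor:lower}).
\item For $r=R$, on an event of probability tending to one, the iterates converge to the true decomposition and attain the Cram\'er--Rao error to leading order (Theorem~\ref{thm:efficient}).
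\item With any fixed positive regularization, the iterates converge to zero with probability tending to one (Theorem~\ref{thm:collapse}).
\end{enumerate}
We know of no earlier recovery theorem for ALS or SALS from a random start, at an exact rank $R\ge2$ and order $p\ge3$, that leaves the joint least squares update unchanged.

Two features of the least squares step drive the proof. First, a term that has not found a component shrinks to the size of the sampling error. Its direction therefore keeps moving, at a constant rate on the time scale $\log k$, until the signal captures it. Second, once a term points toward a component, the least squares solve hides that component from all other terms. This happens long before the weight of the term has converged, and it keeps two terms from settling on the same component.

Section~\ref{sec:problem} describes the model and the algorithm. Section~\ref{sec:convergence} proves the recovery theorem. Section~\ref{sec:complexity} treats optimality, efficiency and regularization, and Section~\ref{sec:conclusion} discusses the limits of the analysis.

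\section{Notation and Problem Description}\label{sec:problem}

Vectors are bold and tensors are calligraphic. The symbols $\circ$ and $\otimes$ denote outer and Kronecker products, $\Y_{(i)}$ is the mode-$i$ matricization, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The spectral norm $\spn{\Y}$ is the largest inner product of $\Y$ with a unit rank-one tensor. For $\bxi\in\R^p$ we write $\Pi(\bxi)=\prod_i\xi_i$, so that $\partial_i\Pi(\bxi)=\prod_{a\ne i}\xi_a$. Constants $c,C>0$ and implied constants never depend on $n$ or $k$. The symbol $o(1)$ refers to $n\to\infty$ unless stated otherwise.

\begin{assumption}[Data]\label{ass:data}
The integers $p\ge3$ and $r\ge R\ge1$ and the positive numbers $\theta_1,\dots,\theta_R,\sigma$ are fixed. The samples are $\X^k=\T+\sigma\G^k\in(\R^n)^{\otimes p}$, where the $\G^k$ are independent and have independent standard Gaussian entries, and
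\[
\T=\sum_{l=1}^R\T_l,\qquad \T_l=\theta_l\,\bv_{1l}\circ\dots\circ\bv_{pl}.
\]
The $\bv_{il}$ are unit vectors with $|\ip{\bv_{il}}{\bv_{il'}}|\le n^{-1/2}\log n$ for $l\ne l'$.
\end{assumption}

This assumption is in force throughout. The coherence condition holds for orthonormal vectors, and with probability $1-o(1)$ for independent uniformly distributed unit vectors.

We use two standard facts. If $\mathcal Z$ has rank at most $r$, expansion in orthonormal bases of its factor spaces gives the first inequality below. The second follows from a net argument \cite{TS} and Gaussian concentration:
\begin{equation}\label{eq:spectral}
|\ip{\Y}{\mathcal Z}|\le r^{p/2}\spn{\Y}\|\mathcal Z\|,\qquad
\PP\big(\spn{\G^k}>C_0\sqrt n+x\big)\le e^{-x^2/2}.
\end{equation}

\subsection{The Stochastic Alternating Least Squares Method}

The method keeps factor matrices $A_1,\dots,A_p\in\R^{n\times r}$. Let $\hat\X_j$ be the outer product of their $j$-th columns, and let $\hat\X=\sum_j\hat\X_j$. Then $\hat\X_{(i)}=A_i\Theta_i^T$, where $\Theta_i$ is the Khatri--Rao product of the other factor matrices. A superscript $k$ marks the value at the start of sweep $k$.

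\begin{algorithm}[ht]
\caption{SALS with regularization parameter $\lambda\ge0$}\label{alg:sals}
\begin{algorithmic}[1]
\STATE Draw $A_1,\dots,A_p$ with independent standard Gaussian entries
\FOR{$k=1,2,\dots$}
\STATE Receive the sample $\X^k$
\FOR{$i=1,\dots,p$}
\STATE $A_i\leftarrow(1-\tfrac1k)A_i+\tfrac1k\,\X^k_{(i)}\Theta_i(\Theta_i^T\Theta_i+\lambda I)^{\dagger}$, with $\Theta_i$ formed from the current factors
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\dagger$ is the pseudoinverse. As in \cite{CDOW}, the same sample serves all $p$ blocks of a sweep. By rescaling the samples, the factors and $\lambda$, we take $\sigma=1$ in all proofs. The scale of the initial guess plays no role in them.

For $\lambda=0$, and as long as $\Theta_i$ has full column rank, the update does not depend on how the norm of a term is divided among its factors. We therefore write
\[
\hat\X_j=s_j\,\bu_{1j}\circ\dots\circ\bu_{pj},\qquad s_j>0,\quad\|\bu_{ij}\|=1 .
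\]
Let $\by_{ij}=\bigotimes_{a\ne i}\bu_{aj}$. Let $\Gamma_i$ be the Gram matrix of $\by_{i1},\dots,\by_{ir}$, and let $\by^*_{ij}=\sum_{j'}(\Gamma_i^{-1})_{j'j}\by_{ij'}$ be the dual basis. During sweep $k$ put
\[
\Y=\X^k/\sqrt n,\qquad \N=\G^k/\sqrt n,\qquad w_j=(k-1)s_j/\sqrt n,\qquad \bh_{ij}=\Y_{(i)}\by^*_{ij}.
\]
Block $i$ then performs the simultaneous updates
\begin{equation}\label{eq:update}
\bu_{ij}\leftarrow\frac{w_j\bu_{ij}+\bh_{ij}}{\|w_j\bu_{ij}+\bh_{ij}\|},\qquad
w_j\leftarrow\Big(1-\frac1k\Big)\|w_j\bu_{ij}+\bh_{ij}\|.
\end{equation}
The factor $1-1/k$ is absent for $i=p$, because $k$ then increases by one. We also use
\[
z_j=\frac{w_j}{\sqrt k},\qquad z_*=\frac{p}{\sqrt{2p-1}},\qquad
\gamma=\max_{i,\ j\ne j'}|\ip{\bu_{ij}}{\bu_{ij'}}|,\qquad P_{ij}=I-\bu_{ij}\bu_{ij}^T .
\]

\section{Convergence Analysis}\label{sec:convergence}

We first show that the algorithm cannot detect the mean while $k\ll n^{p-1}$, and we describe its behavior on pure noise. For $k$ of order $n^{p-1}$, we then reduce it to a system of independent diffusions. Their explosion times determine when the components are found.

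\subsection{Information in the First Samples}

A \emph{contraction} of $\X$ is a vector $\X_{(i)}\bigotimes_{a\ne i}\bm x_a$. Algorithm~\ref{alg:sals} makes $pr$ contractions per sample. The next lemma uses a likelihood argument of the kind familiar from matrix--vector query bounds \cite{SER}.

\begin{lemma}\label{lem:info}
Suppose a randomized procedure sees $k$ samples only through adaptively chosen contractions, at most $q$ per sample. Let $\mathsf P_{\T}$ be the law of its transcript, including its internal randomness, when the mean is $\T$. Let $O\T$ be obtained by applying independent Haar orthogonal matrices to the $p$ modes. Then
\[
\E_O\,d_{\mathrm{TV}}(\mathsf P_0,\mathsf P_{O\T})\le\frac{\|\T\|}{2\sigma}\sqrt{pk\,(q/n)^{p-1}}.
\]
For Algorithm~\ref{alg:sals} with any $\lambda\ge0$, this bound holds for $d_{\mathrm{TV}}(\mathsf P_0,\mathsf P_{\T})$ itself, with $q=pr$.
\end{lemma}

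\begin{proof}
A contraction reveals the projection of the sample onto a subspace. Orthogonalize the subspaces queried for each sample successively. The chain rule shows that the relative entropy $\mathrm{KL}(\mathsf P_0\|\mathsf P_{O\T})$ is the sum over samples of $\frac12\E_0\|P_W(O\T)\|^2$, where $P_W$ projects onto the sum $W$ of the queried subspaces.

Let $U_a$ be the span of the mode-$a$ vectors used for that sample, so that $\dim U_a\le q$. Then $W\subset\sum_iW_i$, where $W_i$ is the tensor product of $\R^n$ in mode $i$ with $U_a$ in the other modes. The projections onto the $W_i$ commute, so $P_W\preceq\sum_iP_{W_i}$. Under $\mathsf P_0$ these spaces are independent of $O$, and
\[
\E_O\|P_{W_i}(O\T)\|^2\le(q/n)^{p-1}\|\T\|^2.
\]
The inequalities of Pinsker and Jensen give the bound. Algorithm~\ref{alg:sals} commutes with rotations, and its initial guess and the noise are invariant under them. For this algorithm the distance therefore does not depend on $O$.
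\end{proof}

\subsection{Estimates for One Sweep}

For the rest of Section~\ref{sec:convergence} we take $\lambda=0$ and $k\le n^p$. We replace $\G^k$ by zero whenever $\spn{\G^k}>(C_0+1)\sqrt n$. By \eqref{eq:spectral}, this changes the trajectory with probability $o(1)$. The truncated noise is symmetric and rotation invariant, and its linear functionals remain sub-Gaussian. Its second moments change by exponentially small amounts.

For a function $x$ of the state, let $\Delta x$ be its change during sweep $k$. Define the drift by $\D x=k\,\E[\Delta x]$, where the expectation is conditional on the earlier sweeps.

\begin{lemma}\label{lem:sweep}
Suppose that $k$ is larger than a suitable constant, that $\gamma$ is smaller than a suitable constant, and that $z_j\ge1/(2p)$ for all $j$ at the start of sweep $k$. Put
\[
\varrho=\gamma^2+n^{-1}+k^{-1/2},\qquad \bm f_{ij}=\sqrt{k/n}\;\T_{(i)}\by^*_{ij}.
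\]
Then
\begin{align}
\D\bu_{ij}&=\frac{P_{ij}\bm f_{ij}}{z_j}-\frac{\bu_{ij}}{2z_j^2}+O(\varrho),\label{eq:Du}\\
\D\log z_j&=\frac1{z_j}\sum_i\ip{\bu_{ij}}{\bm f_{ij}}+\frac{p^2}{2z_j^2}-\frac{2p-1}2+O(\varrho).\label{eq:Dz}
\end{align}
If $j\ne j'$ and $Q$ is an orthogonal projection of corank at most $R$, then $k\,\E\ip{\Delta\bu_{ij}}{Q\Delta\bu_{ij'}}=O(\varrho)$. Up to terms bounded by $O(1/k)$, the centered increments of $\bu_{ij}$ and $\log z_j$ are
\begin{equation}\label{eq:noise}
\frac{P_{ij}\N_{(i)}\by^*_{ij}}{z_j\sqrt k}\qquad\text{and}\qquad\sum_i\frac{\ip{\bu_{ij}}{\N_{(i)}\by^*_{ij}}}{z_j\sqrt k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon=k^{-1/2}$ and $\epsilon_j=1/w_j=O(\epsilon)$. Unprimed quantities are evaluated at the start of the sweep, and primed ones just before block $i$. We have $\spn{\Y}=O(1)$. By induction on the blocks, each block changes the unit vectors and $\log w_j$ by $O(\epsilon)$, and the Gram matrices stay near $I$. Dropping the indices $ij$ where they are clear, Taylor's formula gives
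\begin{align*}
\Delta\bu&=\epsilon_j'P\bh'-\epsilon_j^2\ip{\bu}{\bh}P\bh-\tfrac12\epsilon_j^2\|P\bh\|^2\bu+O(\epsilon^3),\\
\log\|\bu+\epsilon_j'\bh'\|&=\epsilon_j'\ip{\bu}{\bh'}+\tfrac12\epsilon_j^2\|\bh\|^2-\epsilon_j^2\ip{\bu}{\bh}^2+O(\epsilon^3),\\
\epsilon_j'&=\epsilon_j-\epsilon_j^2\sum_{a<i}\ip{\bu_{aj}}{\bh_{aj}}+O(\epsilon^3),\\
\bh'&=\bh+\sum_{j'}\Big[\mathrm d(\Gamma_i^{-1})_{j'j}\,\Y_{(i)}\by_{ij'}+(\Gamma_i^{-1})_{j'j}\,\Y_{(i)}\,\mathrm d\by_{ij'}\Big]+O(\epsilon^2).
\end{align*}
Here $\mathrm d$ is the derivative in the direction $\mathrm d\bu_{aj'}=\epsilon_{j'}P_{aj'}\bh_{aj'}$, $a<i$. The remainders are uniform in $n$, because $\Y$ is only contracted with rank-one tensors.

The terms linear in $\Y$ give \eqref{eq:noise} and the terms containing $\bm f_{ij}$. The quadratic terms are $O(\epsilon^2)$. In their expectations we may replace $\Y$ by the untruncated $\N$ at a cost $O(\epsilon^2/n)$, since mixed terms have mean zero and $\|\T\|=O(1)$. They are of three kinds.

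The first kind is a scalar linear functional $\ip{\N}{\mathcal Z}$ times a contraction or a linear function of one. Since $\E[\ip{\N}{\mathcal Z}\N]=\mathcal Z/n$, these contribute $O(\epsilon^2/n)$. This covers the changes in $\epsilon_j$ and $\Gamma_i^{-1}$, the terms containing $\ip{\bu}{\bh}$, and the removal of the projections from $\mathrm d\bu_{aj'}$ and $\|P\bh\|^2$.

The second kind is an inner product of two contractions in the same mode. Since $p\ge3$, we have $\Gamma_i^{-1}=I+O(\gamma^2)$, and hence
\[
\E\ip{\N_{(i)}\by^*_{ij}}{\N_{(i)}\by^*_{ij'}}=(\Gamma_i^{-1})_{jj'}=\delta_{jj'}+O(\gamma^2).
\]
Inserting projections of bounded corank changes this by $O(1/n)$, which also proves the assertion about $Q$.

The third kind comes from reusing the sample. Contract $\N$ with $\N_{(a)}\by^*_{aj'}$ in mode $a$, and with $\bu_{bj'}$ in each mode $b\ne a,i$. The result has mean
\[
\sum_{j''}(\Gamma_a^{-1})_{j''j'}\prod_{b\ne a,i}\ip{\bu_{bj''}}{\bu_{bj'}}\;\bu_{ij''}=\bu_{ij'}+O(\gamma^2).
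\]
These terms thus add $(i-1)\epsilon_j\bu_{ij}+O(\epsilon\gamma^2)$ to $\E\bh'_{ij}$. The projection $P_{ij}$ removes the leading part, and \eqref{eq:Du} follows. For the weight, the quadratic terms sum to
\[
\epsilon_j^2\sum_{i=1}^p\big(i-1+\tfrac12\big)=\tfrac12p^2\epsilon_j^2 .
\]
The $p-1$ factors $1-1/k$ in \eqref{eq:update} and the normalization by $\sqrt k$ contribute $-(2p-1)/(2k)+O(k^{-2})$. This proves \eqref{eq:Dz}.
\end{proof}

We measure time by $\log k$ and apply the lemma with two elementary tools. A scalar has \emph{noise rate} $\nu$ if its centered increment is conditionally sub-Gaussian with variance proxy $O(\nu/k)$. Over a time interval of length $h$, its martingale part then oscillates by more than $x$ with probability at most
\begin{equation}\label{eq:azuma}
2\exp\big(-cx^2/(\nu h)\big).
\end{equation}
By \eqref{eq:noise}, $\log z_j$ and all inner products of the $\bu_{ij}$ with each other or with fixed bounded vectors have noise rate $1/n+1/k$.

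Next, if $x_{k+1}=(1-a_k/k)x_k+F_{k+1}-F_k$ with $0\le a_k\le k$, summation by parts gives the pathwise bound
\begin{equation}\label{eq:damping}
|x_k|\le|x_{k'}|\exp\Big(-\sum_{k'\le \ell<k}\frac{a_\ell}{\ell}\Big)+\max_{k'\le\ell\le k}|F_k-F_\ell| .
\end{equation}

\subsection{The Iteration on Pure Noise}

\begin{lemma}\label{lem:null}
Run the algorithm with $\T$ replaced by zero, and let $k_0\asymp n^{p-1}$. With probability $1-o(1)$, the state at sweep $k_0$ satisfies $z_j=z_*+o(1)$ for all $j$ and $\gamma=O(n^{-1/2}\log n)$.
\end{lemma}

\begin{proof}
We begin with a bounded number of sweeps. The estimates in this part hold in probability. Initially $\gamma=o(1)$. Suppose that $\gamma=o(1)$ and $w_j=O(1)$ at the start of a sweep. Consider the uncoupled sweep in which $\by^*_{ij}$ is replaced by $\by_{ij}$.

In the uncoupled sweep, the current $\by_{ij}$ depends on $\N$ only through $\bu_{ij}^T\N_{(i)}$. Hence $P_{ij}\bh_{ij}$ is Gaussian with covariance $P_{ij}/n$. It has norm $1+o(1)$ and inner product $o(1)$ with each $\bu_{ij'}$. In the same way, the projections of $\bh_{ij}$ and $\bh_{ij'}$ onto $\{\bu_{ij},\bu_{ij'}\}^\perp$ are conditionally Gaussian, and their inner product is $\ip{\by_{ij}}{\by_{ij'}}+o(1)$. Thus $\gamma$ remains $o(1)$, and the denominators in \eqref{eq:update} are at least $1-o(1)$. Since $\spn{\N}=O(1)$, induction on the blocks shows that the true sweep differs from the uncoupled one by $o(1)$.

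To bound the weights, let $\phi=\ip{\N}{\bu_{1j}\circ\dots\circ\bu_{pj}}$, which is $o(1)$ at the start of the sweep. An uncoupled block replaces $w_j\phi$ by $w_j\phi+\|\bh_{ij}\|^2$ times a factor in $[0,1]$. So $-o(1)\le w_j\phi\le C$ throughout the sweep, and
\[
w_j^2+1-o(1)\le\|w_j\bu_{ij}+\bh_{ij}\|^2\le w_j^2+C.
\]
A full sweep therefore replaces $w_j^2$ by a number between $(1-1/k)^{2p-2}w_j^2+1-o(1)$ and $w_j^2+C$. Induction gives
\[
\frac{k-1}{2p-1}-o(1)\le w_j^2\le Ck
\]
at the start of each fixed sweep $k$. By a diagonal argument there is $k_1=k_1(n)\to\infty$, with $k_1\le\log n$, at which $\gamma=o(1)$ and $1/(2p)\le z_j^2\le C$ with probability $1-o(1)$.

From $k_1$ on we use Lemma~\ref{lem:sweep}, which gives
\[
\D\ip{\bu_{ij}}{\bu_{ij'}}=-\tfrac12\big(z_j^{-2}+z_{j'}^{-2}\big)\ip{\bu_{ij}}{\bu_{ij'}}+O(\varrho).
\]
Stop the process if the hypotheses of that lemma fail, and divide $[k_1,k_0]$ into dyadic intervals $[k',2k']$. By \eqref{eq:azuma}, with probability $1-o(1)$ all martingale parts oscillate by at most $k'^{-1/3}+n^{-1/2}\log n$ on every such interval.

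Let $\bar\gamma$ be the maximum of $\gamma$ on one interval, and let $a$ be the minimum of the $z_j^{-2}$ there. By \eqref{eq:damping},
\[
\gamma^{k}\le(k'/k)^{a}\gamma^{k'}+C\big(\bar\gamma^2+k'^{-1/3}+n^{-1/2}\log n\big),\qquad k'\le k\le2k',
\]
where the superscripts on $\gamma$ denote sweeps. Equation \eqref{eq:Dz} damps $\log(z_j/z_*)$ at a rate bounded below on compact sets. Induction over the intervals shows that $\gamma$ stays $o(1)$ and that the process is not stopped. It also shows that $z_j=z_*+o(1)$ after any diverging number of intervals. Iterating the last display gives
\[
\gamma^{k_0}\le k_0^{-\min\{1/3,\,z_*^{-2}\}+o(1)}+Cn^{-1/2}\log n .
\]
The first term is $o(n^{-1/2})$, because $(p-1)/3\ge2/3$ and $(p-1)z_*^{-2}\ge10/9$.
\end{proof}

\subsection{Capture and Deflation}

Put $t=\log(k/n^{p-1})$, and fix $t_0<t_1$. The \emph{spliced process} receives pure noise before $k_0=\lceil e^{t_0}n^{p-1}\rceil$ and the true samples from then on. By Lemma~\ref{lem:info}, its law is within $Ce^{t_0/2}+o(1)$ of that of the true process in total variation. We study it on $[t_0,t_1]$, and constants may now depend on this interval.

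Let $\bv^*_{i1},\dots,\bv^*_{iR}$ be the dual basis of $\bv_{i1},\dots,\bv_{iR}$ in their span. Let $Q_i$ project onto the orthogonal complement of that span. Define
\[
\mu_{ilj}=\sqrt n\,\ip{\bv^*_{il}}{\bu_{ij}},\qquad e_{ijj'}=\sqrt n\,\ip{\bu_{ij}}{Q_i\bu_{ij'}}\quad(j\ne j'),
\]
and write $\bmu_{lj}=(\mu_{ilj})_i\in\R^p$. The state at $k_0$ is invariant under independent rotations of the modes. By Lemma~\ref{lem:null}, the $\mu_{ilj}$ at that time converge jointly to independent standard Gaussians, and $e_{ijj'}=O(\log n)$.

We will match components with terms one pair at a time. After relabeling, the matched pairs are $(j,j)$ for $j$ in a set $J$, which is initially empty. A pair $(l,j)$ is \emph{open} if $l,j\notin J$. It is \emph{blocked} if it is neither open nor matched. For $j\in J$ put
\[
m_{ij}=\ip{\bv_{ij}}{\bu_{ij}},\qquad \omega_j=\frac{\theta_j}{z_j}\sqrt{\frac kn}\,\prod_im_{ij}.
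\]
Set $\omega_j=0$ for $j\notin J$, and let $a_j=\omega_j+1/(2z_j^2)$.

Let $\delta=1/(20p)$. The process alternates between two kinds of stages. A \emph{search} lasts until some open pair has $\max_i|\mu_{ilj}|\ge n^\delta$. It \emph{succeeds} if at that moment
\begin{equation}\label{eq:success}
\Pi(\bmu_{lj})>0,\qquad\min_i|\mu_{ilj}|\ge n^\delta/4,\qquad\|\bmu_{l'j'}\|\le\log n\ \text{ for all other open pairs}.
\end{equation}
We then match the pair. We also change an even number of signs among its $\bu_{ij}$ so that all $m_{ij}>0$, which leaves the term unchanged. A \emph{capture} follows, and lasts until $\int\omega_j\,dt$ reaches $\delta\log n$. Here and below, an integral in $t$ along the iteration means a sum with weights $1/k$. The next search then begins.

\begin{lemma}\label{lem:capture}
With probability $1-o(1)$, the following statements hold up to time $t_1$ or the end of the first unsuccessful search, whichever is earlier.
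\begin{enumerate}
\item[(i)] For $j\notin J$ we have $z_j=z_*+o(1)$. All $e_{ijj'}$, and all $\mu_{ilj}$ of blocked pairs, are $O(\log n)$.
\item[(ii)] Each capture lasts a time $O(n^{-\delta})$. After the capture of $j$,
\[
z_j\ge cn^{p\delta},\qquad1-m_{ij}=O(n^{-\delta}),\qquad e_{ijj'}=O(n^{-\delta/2}\log n).
\]
\item[(iii)] Every open pair satisfies
\[
\D\bmu_{lj}=\frac{\theta_le^{t/2}}{z_j}\nabla\Pi(\bmu_{lj})-\frac{\bmu_{lj}}{2z_j^2}+O(n^{-1/4}).
\]
\item[(iv)] Unmatched terms have $s_j=o(1)$. If $j$ is matched at time $t_j^*$, then from that time on $s_j=\theta_j(1-e^{-p(t-t_j^*)})+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work up to the first violation of the following provisional bounds:
\begin{itemize}
\item $z_j\ge1/(2p)$ for all $j$, and $m_{ij}>0$ for $j\in J$;
\item the open $\mu$'s are at most $2n^\delta$ in absolute value;
\item the blocked $\mu$'s and the $e$'s are at most $\log^2n$ in absolute value.
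\end{itemize}
The estimates below improve these bounds, so no violation occurs. There are at most $2R+1$ stages. On each stage we use \eqref{eq:azuma}, with stopping, to bound every martingale oscillation by $\sqrt{\nu h}\log n$. The total exceptional probability is $o(1)$.

\emph{Reduced equations.} Expand
\begin{equation}\label{eq:expand}
\bu_{ij}=Q_i\bu_{ij}+n^{-1/2}\sum_l\mu_{ilj}\bv_{il}.
\end{equation}
Apart from the $m_{ij}$, all inner products between distinct $\bu$'s and $\bv$'s in a mode are at most $\kappa=n^{-1/2+2\delta}$ in absolute value. In particular $\varrho=O(\kappa^2)$. We have
\[
\bm f_{ij}=\sqrt{k/n}\sum_l\theta_lc_{ilj}\bv_{il},\qquad c_{ilj}=\Big\langle\bigotimes_{a\ne i}\bv_{al},\by^*_{ij}\Big\rangle .
\]
Since $\Gamma_i^{-1}=2I-\Gamma_i+O(\kappa^{2p-2})$, a matched pair has $c_{ijj}=\partial_i\Pi(\bm m_j)+O(\kappa^{2p-2})$. For every other pair,
\begin{equation}\label{eq:regression}
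C_{ilj}:=n^{(p-1)/2}c_{ilj}=\partial_i\Pi(\tilde\bmu_{lj})-\mathbf 1_{l\in J}\,\partial_i\Pi(\bm m_l)\,\partial_i\Pi(\bm g_{lj})+O(n^{-1/2}),
\end{equation}
where $\tilde\mu_{ilj}=\sqrt n\ip{\bv_{il}}{\bu_{ij}}$ and $g_{ilj}=\sqrt n\ip{\bu_{il}}{\bu_{ij}}$. It follows that $\ip{\bu_{ij}}{\bm f_{ij}}/z_j=\omega_j+O(n^{-3/4})$. Lemma~\ref{lem:sweep} now gives
\begin{align}
\D\mu_{ilj}&=-a_j\mu_{ilj}+\theta_le^{t/2}C_{ilj}/z_j+O(n^{-1/4})&&\text{for $(l,j)$ not matched},\label{eq:mu}\\
\D e_{ijj'}&=-(a_j+a_{j'})e_{ijj'}+O(n^{-1/4}),\label{eq:e}\\
\D m_{ij}&=\omega_j\big(m_{ij}^{-1}-m_{ij}\big)-m_{ij}/(2z_j^2)+O(n^{-3/4})&&\text{for }j\in J,\label{eq:m}\\
\D\log z_j&=p\omega_j+p^2/(2z_j^2)-(2p-1)/2+O(n^{-3/4}).\label{eq:z}
\end{align}
The noise rates are $1$ for $\mu$ and $e$, and $1/n$ for $m$ and $\log z$. All damping rates used below are $O(\sqrt{k/n})$, so \eqref{eq:damping} applies.

For $j\notin J$, \eqref{eq:z} keeps $z_j=z_*+o(1)$. Also $\tilde\mu_{ilj}=\mu_{ilj}+O(\kappa)$ for such $j$, which proves (iii). Equations \eqref{eq:e} and \eqref{eq:damping} keep all $e$'s of size $O(\log n)$. By \eqref{eq:expand}, the quantities $\tilde\mu$ and $g$ that occur in \eqref{eq:regression} for a blocked pair are $O(\log^2n)$. The corresponding $C_{ilj}$ are therefore bounded by a power of $\log n$.

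\emph{Capture.} Suppose $j$ has just been matched. Consider a time span of at most $n^{-\delta}\log n$. Let $I=\int\omega_j\,dt$, and let $\bar m_i$ be the running maximum of $m_{ij}$. Initially $m_{ij}\ge m_0:=n^{\delta-1/2}/5$. By \eqref{eq:m}, the increment of $m_{ij}$ over any subinterval is
\[
\int\big(m_{ij}^{-1}-m_{ij}\big)\,dI+o(\bar m_i).
\]
The integrand is nonnegative, so $m_{ij}\ge\bar m_i/2$. If $\bar m_i\le1/2$, the integrand is at least $3/(4\bar m_i)$, and hence $\bar m_i\ge\sqrt I/2$. Equation \eqref{eq:z} gives $\log z_j=\log z_*+pI+o(1)$. Therefore
\[
\omega_j\ge c\,n^{(p-2)/2}e^{-pI}\max\big\{m_0,\min\{1,\sqrt I\}\big\}^p .
\]
One sweep changes $I$ by $O(n^{-p/2})=o(m_0^2)$, so we may separate variables. Since $p\ge3$, the time needed to reach $I=\delta\log n$ is at most
\[
Cn^{-(p-2)/2}\big(m_0^{2-p}+n^{p\delta}\big)=O(n^{-\delta}).
\]

At that time $z_j\asymp n^{p\delta}$. Equation \eqref{eq:m} damps $1-m_{ij}$ at the rate $\omega_j(1+m_{ij})/m_{ij}\ge2\omega_j$, and \eqref{eq:e} damps $e_{ijj'}$ at a rate at least $\omega_j$. Thus \eqref{eq:damping} gives the bounds in (ii) at the end of the capture. By \eqref{eq:success}, all open and blocked $\mu$'s are $O(\log n)$ when the capture begins. While they are at most $\log^2n$, their forcing in \eqref{eq:mu} is bounded by a power of $\log n$. Their absolute values therefore grow by only $o(1)$ during the capture.

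\emph{Persistence.} After the capture, \eqref{eq:z} lets $\log z_j$ decrease by only $O(1)$. Equations \eqref{eq:m} and \eqref{eq:damping} then keep $1-m_{ij}=O(n^{-\delta})$. Hence $\|Q_i\bu_{ij}\|^2=O(n^{-\delta})$. By \eqref{eq:noise}, the noise rate of $e_{ijj'}$ is now at most
\[
\|Q_i\bu_{ij}\|^2+z_j^{-2}+n/k=O(n^{-\delta}).
\]
So the bound on $e_{ijj'}$ also persists, and (ii) follows.

\emph{Deflation.} Consider a blocked pair $(l,j)$ during a search. If $j\in J$, then $C_{ilj}/z_j=o(1)$ by (ii). Otherwise $l\in J$ and $j\notin J$. Then \eqref{eq:expand} and (ii) give
\[
g_{ilj}=m_{il}\mu_{ilj}+e_{ilj}+O(n^{-1/4})=\tilde\mu_{ilj}+O(n^{-\delta/2}\log n).
\]
The two leading terms in \eqref{eq:regression} cancel, and $C_{ilj}=o(1)$. In both cases, \eqref{eq:mu} and \eqref{eq:damping} keep $\mu_{ilj}=O(\log n)$. This completes (i).

\emph{Weights.} We have $s_j=(1+o(1))z_j\sqrt{n/k}$, which is $o(1)$ until the capture of $j$ ends. After that, \eqref{eq:z} and (ii) show that $\log s_j$ differs uniformly by $o(1)$ from a sequence $\log\tilde s$ satisfying
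\[
k\,\Delta\log\tilde s=(1+o(1))\,p\theta_j/\tilde s-p .
\]
These increments of $\log\tilde s$ are $o(1)$. Thus $k\,\Delta\tilde s=p(\theta_j-\tilde s)+o(1)(1+\tilde s)$, and Gronwall's inequality gives (iv).
\end{proof}

\subsection{The Limiting Diffusion}

Part (iii) of Lemma~\ref{lem:capture} leads to the following equation in $\R^p$:
\begin{equation}\label{eq:sde}
d\bxi=\big(\beta(t)\nabla\Pi(\bxi)-b\bxi\big)dt+\sqrt{2b}\,d\bm B,\qquad b=\frac{2p-1}{2p^2},\quad\beta(t)=\sqrt{2b}\,\theta e^{t/2}.
\end{equation}
Here $\bm B$ is a standard Brownian motion and $\theta>0$. Define the cone
\[
\mathsf K=\big\{\bxi:\ \Pi(\bxi)>0,\ \max_i|\xi_i|\le2\min_i|\xi_i|\big\}.
\]

\begin{lemma}\label{lem:sde}
Start \eqref{eq:sde} at time $t_0$ from a standard Gaussian vector, and let $\tau$ be its explosion time. Then $\tau$ is almost surely finite, and its law has no atoms. Almost surely, $\bxi(t)\in\mathsf K$ for $t$ close to $\tau$, and
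\begin{equation}\label{eq:blowup}
|\xi_i(t)|^{p-2}\sim\frac1{(p-2)\beta(\tau)(\tau-t)}\qquad(t\uparrow\tau).
\end{equation}
The law of $\tau$ converges in total variation as $t_0\to-\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: the cone is a trap.} Suppose that $\bxi(s)\in\mathsf K$ and that $L=\min_i|\xi_i(s)|$ is large. After an even number of sign changes, all entries are positive. Put $\bm\eta(t)=\bxi(t)-\sqrt{2b}(\bm B(t)-\bm B(s))$, and suppose the entries of $\bxi-\bm\eta$ stay in $[-1,1]$. Since $p\ge3$, we have
\[
\frac12\le\frac{\dot\eta_i}{\beta\,\partial_i\Pi(\bm\eta)}\le2
\]
as long as the entries of $\bm\eta$ are at least $L$ and within a factor three of each other. Each $\eta_i^2$ then increases by an amount between $\int\beta\Pi(\bm\eta)\,dt$ and four times that integral. Hence $\bm\eta$ stays in $\mathsf K$. Its smallest entry satisfies $\dot\eta\ge\beta\eta^{p-1}/2$, so it explodes within a time $O(L^{2-p})$. The constants depend only on $p$ and a lower bound for $\beta$. Near the explosion the displayed ratio tends to one. Thus $\eta_i/\eta_a\to1$ for all $i,a$, which gives \eqref{eq:blowup}.

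\emph{Step 2: explosions occur through the cone.} Let
\[
V(\bxi)=\sum_{i<a}(\xi_i^2-\xi_a^2)^{2p}+\max\{-\Pi(\bxi),0\}^4 .
\]
This $C^2$ function is homogeneous of degree $4p$, and $V\ge c\|\bxi\|^{4p}$ outside $\mathsf K$. The flow of $\nabla\Pi$ preserves each $\xi_i^2-\xi_a^2$ and increases $\Pi$, so $\nabla\Pi\cdot\nabla V\le0$. The generator $\mathsf L_t$ of \eqref{eq:sde} therefore satisfies
\begin{equation}\label{eq:lyapunov}
\mathsf L_tV\le-4pb\,V+C\|\bxi\|^{4p-2},
\end{equation}
uniformly in $\beta$. Let $\tau_L$ be the exit time from the ball of radius $L$. Dynkin's formula gives, for a start at $\bm x$ in this ball at time $s$,
\begin{equation}\label{eq:exit}
\PP\big(\tau_L\le s+h,\ \bxi(\tau_L)\notin\mathsf K\big)\le C\big(V(\bm x)L^{-4p}+hL^{-2}\big).
\end{equation}
By the Borel--Cantelli lemma, on $\{\tau<\infty\}$ we have $\bxi(\tau_L)\in\mathsf K$ for all large dyadic $L$. Step 1 and the continuity of $\bm B$ now give the stated behavior near $\tau$.

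\emph{Step 3: explosion is certain.} Fix $L$, start in the ball of radius $L$ at time $s$, and kill the process at $\tau_L$. Let $\rho_t$ be its density. Since $\Pi$ is harmonic, $\nabla\Pi$ is divergence free, and
\[
\frac d{dt}\|\rho_t\|_{L^2}^2=-2b\|\nabla\rho_t\|_{L^2}^2+pb\|\rho_t\|_{L^2}^2 .
\]
Nash's inequality \cite{Nash} states that $\|\rho\|_{L^2}^{2+4/p}\le C\|\nabla\rho\|_{L^2}^2\|\rho\|_{L^1}^{4/p}$. It implies $\|\rho_t\|_{L^2}\le C$ on $[s+\frac12,s+1]$, uniformly in $\beta$ and the starting point. It\^o's formula for $\Pi$ gives
\[
\E\int_s^{(s+1)\wedge\tau_L}\beta\|\nabla\Pi(\bxi)\|^2dt\le C_L.
\]
Hence, for every $\varepsilon>0$,
\[
\PP(\tau_L>s+1)\le C\operatorname{vol}\{\|\bxi\|\le L,\ \|\nabla\Pi\|\le\varepsilon\}^{1/2}+\frac{2C_L}{\beta(s)\varepsilon^2}.
\]
This probability thus tends to zero as $s\to\infty$, uniformly in the starting point.

Choose $L_1$ so large that Step 1 applies in $\mathsf K$ outside the ball of radius $L_1$, with explosion within unit time. By \eqref{eq:lyapunov}, we may also arrange that $\mathsf L_tV\le-1$ outside the union $\mathsf S$ of $\mathsf K$ and this ball. A path that never explodes must then visit $\mathsf S$ at arbitrarily late times, almost surely.

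From any point of $\mathsf S$ at a late time, the probability of explosion is bounded below. For points outside the ball this is Step 1. For points in the ball, fix $L\gg L_1$. The preceding estimate and \eqref{eq:exit} show that the process reaches radius $L$ inside $\mathsf K$ with probability at least $1/2$, and Step 1 applies there. L\'evy's zero-one law now gives $\tau<\infty$ almost surely.

\emph{Step 4: there are no atoms.} Fix $t^*$, a rational $s<t^*$, and the Brownian increments after $s$. Consider the initial values at time $s$ whose solutions stay in the open positive orthant and explode at $t^*$ with the asymptotics \eqref{eq:blowup}. We claim that each line parallel to $(1,\dots,1)$ contains at most one of them.

Suppose there are two such solutions, with $\bxi'(s)>\bxi(s)$ entrywise. The system is cooperative in the positive orthant, so $\bm d=\bxi'-\bxi$ stays positive. Moreover
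\[
\dot d_i\ge\beta\sum_{a\ne i}\partial_a\partial_i\Pi(\bxi)\,d_a-bd_i.
\]
By \eqref{eq:blowup}, $\sum_id_i\ge(t^*-t)^{-(p-1)/(p-2)+o(1)}$ as $t\uparrow t^*$. This contradicts \eqref{eq:blowup} for $\bxi'$ and proves the claim.

The set of such initial values is thus Lebesgue null. On $\{\tau>s\}$, the vector $\bxi(s)$ has a density and is independent of the later increments. A union over $s$ and over the orthants with $\Pi>0$ gives $\PP(\tau=t^*)=0$.

\emph{Step 5: the starting time.} When $\beta=0$, the standard Gaussian law is stationary. On $[t_0',t_0]$, Girsanov's theorem with localization bounds the relative entropy of this stationary process with respect to \eqref{eq:sde} by
\[
\frac12\int_{t_0'}^{t_0}\theta^2e^t\,\E\|\nabla\Pi\|^2dt\le\frac p2\theta^2e^{t_0}.
\]
By Pinsker's inequality and the Markov property, the laws of $\tau$ are Cauchy in total variation as $t_0\to-\infty$.
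\end{proof}

Let $\nu_p$ be the limiting law of $e^\tau$ for $\theta=1$. It is an atomless probability measure on $(0,\infty)$ that depends only on $p$. A shift of time shows that a general $\theta$ divides $e^\tau$ by $\theta^2$ in this limit.

\subsection{Convergence}

Define the recovery time of component $l$ by
\[
k_l=\min\Big\{k:\ \prod_i\ip{\bv_{il}}{\bu^k_{ij}}\ge\tfrac12\ \text{ for some }j\Big\}.
\]
Its limit is described by a greedy matching. Fill an $R\times r$ array with the numbers $\sigma^2S_{lj}/\theta_l^2$, where the $S_{lj}$ are independent with law $\nu_p$. Select the smallest entry, delete its row and column, and repeat until no row remains. Let $S_l^*$ be the entry selected in row $l$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:data}, run Algorithm~\ref{alg:sals} with $\lambda=0$. As $n\to\infty$,
\[
n^{-(p-1)}(k_1,\dots,k_R)\longrightarrow(S_1^*,\dots,S_R^*)\qquad\text{in distribution}.
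\]
Moreover, after a random relabeling of the terms, for all fixed $0<x_0<x_1$,
\[
\max_{x_0\le k/n^{p-1}\le x_1}\left[\ \sum_{l\le R}\Big\|\hat\X_l^k-\Big(1-\frac{k_l^p}{k^p}\Big)_+\T_l\Big\|+\sum_{j>R}\|\hat\X_j^k\|\right]\longrightarrow0
\]
in probability. In particular, for every $\varepsilon>0$ there is a constant $x$ with the following property. For all large $n$, after $\lceil xn^{p-1}\rceil$ samples, with probability at least $1-\varepsilon$, each $\T_l$ is within $\varepsilon$ of its own fitted term and all remaining terms have norm at most $\varepsilon$.
\end{theorem}

\begin{proof}
Fix $t_0<\log x_0$ and $t_1>\log x_1$, and consider the spliced process. By \eqref{eq:noise}, the centered increment of an open $\mu_{ilj}$ is
\[
\frac{(P_{ij}\bv^*_{il})^T\,\G^k_{(i)}\,\by^*_{ij}}{z_j\sqrt k}+O(\sqrt n/k).
\]
The tensors paired with $\G^k$ here are asymptotically orthonormal as $i$ and the open pair $(l,j)$ vary. The remainders have total variance $O(n/k_0)=o(1)$.

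Continue each of these martingales with independent Gaussian increments of variance $2b/k$ once its pair is no longer open, a search is unsuccessful, or a bound in Lemma~\ref{lem:capture} fails. Their predictable covariances converge to those of independent Brownian motions with variance rate $z_*^{-2}=2b$. Their increments are sub-Gaussian with variance proxy $O(1/k)$. By the martingale functional central limit theorem \cite[Chapter 7, Theorem 1.4]{EK}, they converge to such Brownian motions, jointly with and independently of the Gaussian initial values.

Use a Skorokhod representation in which this convergence is almost surely locally uniform. Let $\bxi_{lj}$ be the corresponding independent solutions of \eqref{eq:sde} with $\theta=\theta_l$, and let $\tau_{lj}$ be their explosion times. By Lemma~\ref{lem:sde}, these times are almost surely finite, distinct, and different from $t_1$. By Lemma~\ref{lem:capture}(iii) and Gronwall's inequality, $\bmu_{lj}-\bxi_{lj}\to0$ uniformly on compact subsets of $[t_0,\tau_{lj})$, for as long as the pair is open and that lemma applies.

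At the start of a search, let $(l,j)$ be the open pair with the smallest explosion time, and suppose $\tau_{lj}<t_1$. Fix a small $h>0$. At time $\tau_{lj}-h$, for large $n$, \eqref{eq:blowup} places $\bmu_{lj}$ in $\mathsf K$ with entries of order $h^{-1/(p-2)}$.

From this time on, subtract from $\bmu_{lj}$ its martingale part and its accumulated $O(n^{-1/4})$ errors, and interpolate linearly. The subtracted terms are at most one over a time $O(h)$. Below the level $2n^\delta$, one sweep changes the resulting entries by a relative amount $o(1)$. The differential inequalities in Step 1 of the proof of Lemma~\ref{lem:sde} therefore hold for the interpolated path. So $\bmu_{lj}$ reaches the level $n^\delta$ within a further time $O(h)$, with positive product and all entries at least $n^\delta/4$ in absolute value. For small $h$, the other open pairs stay bounded during this time. Thus \eqref{eq:success} holds, and the search ends at time $\tau_{lj}+o(1)$.

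The ensuing capture takes time $o(1)$. It closes row $l$ and column $j$, and the remaining open pairs keep following their diffusions. By induction, every search that ends before $t_1$ succeeds, and the matching times converge to those of the greedy rule applied to $(\tau_{lj})$.

By Lemma~\ref{lem:capture}, the product in the definition of $k_l$ first reaches $1/2$ after $k_0$ during the capture of component $l$. Before $k_0$ it does so with probability $o(1)$, by rotation invariance and a union bound. Parts (ii) and (iv) of that lemma give the stated trajectories.

Finally, return to the true process, at a cost $Ce^{t_0/2}+o(1)$ in total variation. Let $n\to\infty$, then $t_1\to\infty$, and then $t_0\to-\infty$. The last assertion of the theorem follows because the $S_l^*$ are finite.
\end{proof}

\section{Complexity and Efficiency}\label{sec:complexity}

\subsection{Sample Complexity}

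Each sweep makes $pr$ contractions and keeps $O(prn)$ numbers. No method with this kind of access to the data can use a smaller order of samples, even with unlimited memory and computation.

\begin{corollary}\label{cor:lower}
Let the mean be $O\T$, with $O$ as in Lemma~\ref{lem:info}. Suppose an estimator $\tilde\T$ uses $k=o(n^{p-1})$ samples and a bounded number of adaptive contractions per sample. Then
\[
\PP\big(\|\tilde\T-O\T\|\le\|\T\|/2\big)\to0.
\]
\end{corollary}

\begin{proof}
The event forces the squared cosine of the angle between $\tilde\T$ and $O\T$ to be at least $3/4$. Under $\mathsf P_0$ the two tensors are independent, and this squared cosine has mean at most $n^{-p}$. Markov's inequality and Lemma~\ref{lem:info} give the result.
\end{proof}

\begin{remark}
Dudeja and Hsu \cite{DH} obtain the same exponent $p-1$ for a single component and arbitrary one-pass algorithms with nearly linear memory. Methods with more memory and fuller access to the samples can use fewer of them \cite{MR,DLF}. Averaging a fixed number $m$ of samples per sweep replaces $\sigma^2$ by $\sigma^2/m$. By Theorem~\ref{thm:main}, this leaves the limit law of the total number of samples unchanged.
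\end{remark}

\subsection{Statistical Efficiency}

The rank-$R$ model has dimension $R(pn-p+1)$ at $\T$. The Cram\'er--Rao bound for the mean squared error after $k$ samples is therefore $(1+o(1))\,pRn\sigma^2/k$. SALS attains this value without storing the sample mean.

\begin{theorem}\label{thm:efficient}
Under Assumption~\ref{ass:data}, run Algorithm~\ref{alg:sals} with $\lambda=0$ and $r=R$. There are events $\Omega_n$ with $\PP(\Omega_n)\to1$ on which, after relabeling, $\hat\X_l^k\to\T_l$ for every $l$ as $k\to\infty$. Moreover,
\[
\limsup_{k\to\infty}\ k\,\E\big[\|\hat\X^k-\T\|^2\,\mathbf 1_{\Omega_n}\big]\le(1+o(1))\,pRn\sigma^2 .
\]
\end{theorem}

\begin{proof}
The noise is no longer truncated. Let $\Err=\hat\X-\T$, and let $d$ be the largest of the numbers $|s_j-\theta_j|$ and $\|\bu_{ij}-\bv_{ij}\|$. Let $P_i$ be the orthogonal projection onto the tensors whose mode-$i$ matricization has the form $A\Theta_i^T$. Block $i$ performs
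\[
\Err\leftarrow\Err+\tfrac1kP_i(\G^k-\Err).
\]

Fix a small $\varepsilon>0$. Suppose that $d\le\varepsilon$ and that $n$ is large, so that $\gamma=O(\varepsilon)$. Up to an error $O(d^2)$, the tensor $-\Err$ is a sum of $R(p+1)$ rank-one tensors. For each $j$, one of them changes the weight by $\theta_j-s_j$, and the others replace one factor $\bu_{ij}$ by $P_{ij}\bv_{ij}$. Summands with the same $j$ are orthogonal. Since $p\ge3$, two summands with different indices $j,j'$ have factors $\bu_{aj},\bu_{aj'}$ in some mode $a$, so their cosine is $O(\varepsilon)$. Each summand lies in the range of some $P_i$. Grouping them accordingly gives
\begin{equation}\label{eq:local}
\|\Err\|\asymp d,\qquad\sum_i\|P_i\Err\|^2\ge(1-C\varepsilon)\|\Err\|^2 .
\end{equation}

Let $H=\|\Err^k\|+\spn{\G^k}$. By \eqref{eq:spectral}, each block changes $\Err$ by $O(H/k)$. With all projections evaluated at the start of the sweep, we claim that
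\[
\Err^{k+1}=\Err^k+\frac1k\sum_iP_i(\G^k-\Err^k)+O(H^2/k^2).
\]
If $H/k$ exceeds a small constant, this follows from the bound on each block. Otherwise the unit vectors move by $O(H/k)$. Since
\[
(P_i\mathcal Z)_{(i)}=\sum_{j,j'}(\Gamma_i^{-1})_{jj'}\,(\mathcal Z_{(i)}\by_{ij})\,\by_{ij'}^T,
\]
the tensor $P_i\mathcal Z$ then moves by $O(\spn{\mathcal Z}H/k)$, and the claim follows again.

We have $\operatorname{tr}P_i=Rn$ and $\operatorname{tr}(P_iP_a)\le R^p$ for $a\ne i$. Hence $\E\|\sum_iP_i\G^k\|^2=pRn+O(1)$. For $k\ge n^{p-1}$ and large $n$, \eqref{eq:spectral} and \eqref{eq:local} yield
\begin{equation}\label{eq:recursion}
\E\big[\|\Err^{k+1}\|^2\mid\text{past}\big]\le\Big(1-\frac{2-C\varepsilon}k\Big)\|\Err^k\|^2+\frac{(1+C\varepsilon)pRn}{k^2}.
\end{equation}

By Theorem~\ref{thm:main} there is $x\ge1$ such that, with probability at least $1-\varepsilon$, we have $d\le\varepsilon^2$ at sweep $k'=\lceil xn^{p-1}\rceil$, after relabeling and sign changes. On this event let $\zeta$ be the first later sweep with $d>\varepsilon$. By \eqref{eq:spectral}, with probability $1-o(1)$ we have $\spn{\G^k}\le c\varepsilon k$ for all $k\ge k'$. Then $d\le2\varepsilon$ at sweep $\zeta$, and so $\|\Err^\zeta\|\ge c\varepsilon$. The maximal inequality for nonnegative supermartingales and \eqref{eq:recursion} give
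\[
\PP(\zeta<\infty)\le C\varepsilon^{-2}\big(\varepsilon^4+n/k'\big)+o(1)=O(\varepsilon^2)+o(1).
\]

By supermartingale convergence \cite{RS}, on $\{\zeta=\infty\}$ the sequence $\|\Err^k\|^2$ converges and $\sum_k\|\Err^k\|^2/k<\infty$. Hence $d\to0$ on that event. Taking expectations in \eqref{eq:recursion} on $\{\zeta>k\}$ and solving the recursion gives
\[
\limsup_{k\to\infty}k\,\E\big[\|\Err^k\|^2\mathbf 1_{\zeta=\infty}\big]\le\frac{1+C\varepsilon}{1-C\varepsilon}\,pRn .
\]
Now let $\varepsilon$ tend to zero sufficiently slowly with $n$.
\end{proof}

\subsection{The Effect of Regularization}

For $\lambda>0$, zero is a local minimizer of the regularized objective. It is not a global minimizer when $\lambda$ is small. Nevertheless the iterates reach its basin before they can detect the mean.

\begin{theorem}\label{thm:collapse}
Under Assumption~\ref{ass:data}, run Algorithm~\ref{alg:sals} with a fixed $\lambda>0$. With probability $1-o(1)$, all factor matrices converge to zero as $k\to\infty$.
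\end{theorem}

\begin{proof}
Put $F=\|\hat\X\|^2+\lambda\sum_i\|A_i\|^2$ and $\alpha=1/k$. In block $i$, let $M=\Theta_i^T\Theta_i+\lambda I$ and $\tilde A=\X^k_{(i)}\Theta_iM^{-1}$. Use the inner product $\ip{A}{A'}_M=\operatorname{tr}(AMA'^T)$. Then
\[
\|A_i\|_M^2=\|\hat\X\|^2+\lambda\|A_i\|^2,\qquad\ip{A_i}{\tilde A}_M=\ip{\X^k}{\hat\X},\qquad\|\tilde A\|_M^2\le B:=r^p\spn{\X^k}^2,
\]
where the last bound follows from \eqref{eq:spectral}. The block therefore increases $F$ by at most
\[
-(2\alpha-\alpha^2)\|A_i\|_M^2+2\alpha(1-\alpha)\ip{\X^k}{\hat\X}+\alpha^2B .
\]
It replaces $\ip{\X^k}{\hat\X}$ by at most $(1-\alpha)\ip{\X^k}{\hat\X}+\alpha B$. The $p$ quantities $\|A_i\|_M^2$ sum to at least $F^k$, and $\E B=O(n)$. Hence
\begin{equation}\label{eq:energy}
\E[F^{k+1}\mid\text{past}]\le(1-\alpha)^2F^k+2p\alpha\,|\ip{\T}{\hat\X^k}|+Cn\alpha^2 .
\end{equation}

If $\T$ is replaced by zero, this gives $\E F^{k+1}\le Cn/k$. Take $k'=\lceil n^{3/2}\rceil=o(n^{p-1})$. By Lemma~\ref{lem:info}, $F^{k'}\to0$ in probability for the true process as well.

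Since $p\ge3$, there is a constant $\varepsilon>0$ such that $F\le\varepsilon$ implies
\[
|\ip{\T}{\hat\X}|\le C(F/\lambda)^{p/2}\le F/(4p).
\]
In this region the right side of \eqref{eq:energy} is at most $(1-1/k)F^k+Cn/k^2$. By the maximal inequality, $F$ stays below $\varepsilon$ after sweep $k'$ with probability $1-o(1)$. On that event, supermartingale convergence gives $F^k\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For large, nearly orthogonal tensors in Gaussian noise, SALS with step size $1/k$ finds the true decomposition from a random start when the regularization is removed. It needs neither the noise level nor the weights. Its sample complexity has the best order possible for its access to the data, and at the exact rank its final error is statistically efficient. A fixed penalty instead sends the iterates to zero, so convergence to a stationary point does not imply recovery even in this simple model.

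The results are asymptotic in $n$, with fixed ranks, weights and noise level, and they give no explicit threshold for the dimension. For $r>R$ we describe the iterates only for $k$ of order $n^{p-1}$. The proof does not cover components of constant coherence, for which the cancellation in \eqref{eq:regression} is incomplete. That case, ranks that grow with $n$, and sparse samples remain to be studied.

\end{document}
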